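\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\htp}{^{\sf H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{\lVert #1\rVert_{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{\bf A}

\begin{document}
\title{Asymptotic Capacity of Rayleigh Product Channels with Many Gain-Controlled Scatterers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an uncorrelated double-scattering channel with $n$ transmit antennas, $N$ receive antennas and $M$ scatterers. The complex gains of the scatterers are adapted to the fading realization, subject to a total power constraint and a mild, diverging peak constraint. We let $N$ and $n$ grow proportionally with $M/(Nn)\to\alpha$. For every $\alpha>7+4\sqrt3\approx13.93$, we determine the almost sure limit of the set of singular value distributions that the channel can be given. This yields the exact limit of the optimized mutual information per antenna at every signal-to-noise ratio (SNR), with or without transmit water-filling, as a variational formula of Parisi type. For scatterers which only shift phases, the formula is an upper bound. The proof rests on a Parisi formula for inverse Wishart couplings on group orbits, which need not be product spaces.
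\end{abstract}

\section{Introduction}
The double-scattering model \cite{gesbert} describes a multiple-input multiple-output (MIMO) channel as a product of two Gaussian matrices with a scatterer matrix between them. It was introduced for outdoor propagation, where the scatterers are given. It has since become a standard model for reconfigurable intelligent surfaces (RIS), where the scatterer matrix is diagonal and can be chosen after the fading has been observed. One would like to know how much information the best choice carries.

For a fixed scatterer matrix, the large system behavior is well understood. The uncorrelated model was studied in \cite{muller}. Hoydis, Couillet and Debbah \cite{hcd,hcd2} found a deterministic equivalent of the mutual information under arbitrary correlation and optimized the transmit covariance matrices under a trace constraint. Convergence rates and a central limit theorem are given in \cite{zhangsong}. Large system analyses of channels with several surfaces, such as \cite{zheng,xu}, also take the surfaces to be independent of the fading.

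Much less is known when the scatterers depend on the fading. The problem is then non-convex, and alternating algorithms find local optima \cite{zhangzhang}. A closed-form maximizer of the determinant is available for surfaces with a full, non-diagonal scattering matrix \cite{santamaria}. Closest to our problem is \cite{vidal}. It observes that $M\ge Nn$ elements with adjustable amplitudes can produce any channel matrix, and it searches numerically for the orthogonal channel that needs the least power. We know of no exact large system expression for this power or for the optimized mutual information.

In this paper, we impose a trace constraint on the scatterer gains, in analogy with the constraint on the transmitters in \cite{hcd} and with the global reflection constraints of \cite{fotock}. We consider the uncorrelated model with $M\sim\alpha Nn$, $\alpha>7+4\sqrt3$, and a peak gain that diverges more slowly than $\sqrt{N/\log N}$. We characterize all singular value distributions that can be attained asymptotically. The optimized mutual information follows for every SNR and every ratio of antenna numbers.

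The main idea is that the power needed to produce given singular values is the ground state energy of a spin glass whose configurations are the singular vectors. Such energies are described by the Parisi formula \cite{parisi,guerra,talagrand}. The rigorous versions known to us concern product spaces and spheres \cite{panchenko,chenmourrat}, whereas the matrices with given singular values form an orbit of a group. We use the group in place of the product structure. By symmetry, one may fix the sampled configuration. The conditional law of the disorder is then strongly log-concave, so that the relevant quantities concentrate for \emph{all} positive variances of an auxiliary field, and not only for typical ones. This observation is elementary and may have been made before. We combine it with Guerra's interpolation \cite{guerra}, in the Hamilton--Jacobi form due to Mourrat \cite{mourrat}, along an adaptive path as in \cite{barbier}. One covariance estimate is in the spirit of stochastic localization \cite{eldan}. The role of the $R$-transform in rotationally invariant spin glasses goes back to \cite{mpr}.

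\section{System model}
A transmitter with $n$ antennas communicates with a receiver with $N$ antennas through $M$ scatterers. The channel output is $y=H(\theta)x+w$, where $x\sim\mathcal{CN}(0,Q)$, $w\sim\mathcal{CN}(0,\rho I_N)$ and
\begin{align}
H(\theta)=\frac1{\sqrt{Mn}}\,W_1\diag(\theta)\,W_2 .
\end{align}
Here $W_1\in\CC^{N\times M}$ and $W_2\in\CC^{M\times n}$ are independent standard complex Gaussian matrices. The gain vector $\theta$ may depend on $W_1,W_2$, but not on the data, and belongs to
\begin{align*}
\Theta_N=\bigl\{\theta\in\CC^M:\ \lVert\theta\rVert^2\le M,\ \max_j|\theta_j|\le\tau_N\bigr\}.
\end{align*}
The choice $\theta_j=1$ gives the Rayleigh product channel. The optimized mutual information per antenna, with white and with optimized input, is
\begin{align*}
I_N(\rho)&=\max_{\theta\in\Theta_N}\frac1N\log\det\Bigl(I_N+\frac1\rho H(\theta)H(\theta)\htp\Bigr),\\
C_N(\rho)&=\max_{\theta\in\Theta_N}\ \max_{Q\succeq0,\ \tr Q\le n}\frac1N\log\det\Bigl(I_N+\frac1\rho H(\theta)QH(\theta)\htp\Bigr).
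\end{align*}

We take $N\le n$; the other case reduces to this one by transposing and rescaling $H$. We write $\mu_A$ for the empirical law of the $N$ singular values of $A\in\CC^{N\times n}$. For laws on $[0,\infty)$ with quantile functions $\mu^{-1},\nu^{-1}$, put
\begin{align*}
\langle\mu,\nu\rangle=\int_0^1\mu^{-1}\nu^{-1},\qquad |\mu|^2=\langle\mu,\mu\rangle,\qquad \Wc_p(\mu,\nu)=\lVert\mu^{-1}-\nu^{-1}\rVert_{L^p(0,1)}.
\end{align*}
The spectral, Frobenius and nuclear norms are $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ and $\lVert\cdot\rVert_*$.

\section{Main results}
All limits $N\to\infty$ are taken under the following assumptions.

\begin{assumption}
$N/n\to c\in(0,1]$ and $M/(Nn)\to\alpha$, where $7+4\sqrt3<\alpha<\infty$.
\end{assumption}
\begin{assumption}
$\tau_N\to\infty$ and $\tau_N^2\log N/N\to0$.
\end{assumption}

Our formula is built from two known quantities. First, if $W\in\CC^{N\times n}$ is standard Gaussian, then $\mu_{W/\sqrt n}$ satisfies a large deviation principle in the weak topology, at speed $Nn$, with good rate function \cite[Sec.~5.5]{hiaipetz}
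\begin{align*}
\Lambda(\nu)=\int\bigl(\sigma^2-(1-c)\log\sigma^2\bigr)d\nu(\sigma)-c\iint\log|\sigma^2-\sigma'^2|\,d\nu(\sigma)d\nu(\sigma')-\text{const}.
\end{align*}
The constant makes $\Lambda$ vanish at its minimizer $\mu_0$, the Mar\v{c}enko--Pastur law of singular values. Second, for independent Haar unitary matrices $U,V$, the rectangular spherical integral
\begin{align*}
J_N(A,B)=\frac1{Nn}\log\EE\exp\bigl(2n\re\tr A\htp UBV\bigr)
\end{align*}
has a limit $J(\nu,\nu')$ whenever $\mu_A\to\nu$ and $\mu_B\to\nu'$ in $\Wc_2$. For bounded matrices and limit laws with bounded densities, this is contained in \cite[Theorem~1.1]{guionnet}, which also gives a formula for $J$. The general case follows from $|J_N(A,B)-J_N(A',B)|\le2\Wc_2(\mu_A,\mu_{A'})|\mu_B|$ and the same bound in $B$. We set
\begin{align*}
K_1(\nu,\nu')=\Lambda(\nu')+|\nu|^2-J(\nu,\nu'),
\end{align*}
and define $K_v$ as $K_1$ with both laws dilated by $v^{-1/2}$. This is the exponential cost for Gaussian noise of power $v$ to move the singular values from $\nu$ to $\nu'$.

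Next, let
\begin{align*}
a=\alpha-1,\qquad R(y)=\frac{2}{a+\sqrt{a^2+4y}}\quad(y\ge0).
\end{align*}
A \emph{profile} on $[0,\bar q]$ consists of an integer $L\ge1$ and numbers $0=q_0<\dots<q_L=\bar q$ and $0<m_1<\dots<m_L$. Let $\chi$ be the continuous function with $\chi(\bar q)=0$ and slope $-m_l$ on $[q_{l-1},q_l]$, and let
\begin{align}\label{eq:v}
v_l=\int_{q_{l-1}}^{q_l}|R'(\chi(t))|\,dt .
\end{align}
For a compactly supported law $\mu\ne\delta_0$, put $\bar q=|\mu|^2$ and
\begin{align}
\Psi(v,m)&=\sup_{\nu_1,\dots,\nu_L}\Bigl\{2\langle\mu,\nu_L\rangle-\sum_{l=1}^L\frac{K_{v_l}(\nu_{l-1},\nu_l)}{m_l}\Bigr\},\label{eq:Psi}\\
P(\mu)&=\frac{\bar q}{a}-\inf_{\text{profiles}}\Bigl\{\Psi(v,m)-\int_0^{\bar q}\chi(t)\,|R'(\chi(t))|\,dt\Bigr\}.\label{eq:P}
\end{align}
Here $\nu_0=\delta_0$, and the $\nu_l$ range over laws with finite second moment. We set $P(\delta_0)=0$.

One should read $P(\mu)$ as the power per scatterer needed to obtain the singular values $\mu$. The first term in \eqref{eq:P} is the cost of one prescribed matrix. The second is the saving due to the free choice of singular vectors. Our first theorem makes this precise.

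\begin{theorem}[Attainable spectra]\label{th:spec}
Assume A1 and A2. Let $\Mc$ be the $\Wc_1$-closure of the set of compactly supported laws with $P(\mu)\le1$. Then $\Mc$ is compact and, for every $\Wc_1$-Lipschitz functional $\Gamma$,
\begin{align*}
\max_{\theta\in\Theta_N}\Gamma(\mu_{H(\theta)})\xrightarrow[N\to\infty]{}\max_{\mu\in\Mc}\Gamma(\mu)
\end{align*}
almost surely and in mean. In particular, $\{\mu_{H(\theta)}:\theta\in\Theta_N\}\to\Mc$ almost surely in the Hausdorff distance associated with $\Wc_1$.
\end{theorem}

The next theorem gives the two information rates.

\begin{theorem}[Mutual information]\label{th:mi}
Assume A1 and A2. For every $\rho>0$, almost surely and in mean,
\begin{align*}
(i)\quad I_N(\rho)&\xrightarrow[N\to\infty]{}\max_{\mu\in\Mc}\int\log\Bigl(1+\frac{\sigma^2}\rho\Bigr)d\mu(\sigma),\\
(ii)\quad C_N(\rho)&\xrightarrow[N\to\infty]{}\max_{\mu\in\Mc}\ \sup_{p\ge0,\ \int p\,d\mu\le1/c}\ \int\log\Bigl(1+\frac{p(\sigma)\sigma^2}\rho\Bigr)d\mu(\sigma).
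\end{align*}
\end{theorem}

\begin{remark}
For large $N$, the set $\Theta_N$ contains all vectors with $|\theta_j|\le1$. Under A1, the limits in Theorem~\ref{th:mi} are therefore upper bounds for phase-only surfaces. We do not claim that such surfaces attain them.
\end{remark}

Both theorems rest on the following result, which does not refer to a channel. Identify $\CC^d$ with $\mathbb R^D$, $D=2d$, with inner product $\langle z,x\rangle=\re z\htp x$. For a compact set $\Sc\subset\CC^d$ and a standard real Gaussian vector $g\in\mathbb R^D$, start from $\Phi_L(x)=\max_{z\in\Sc}\langle z,x\rangle$ and define
\begin{align}\label{eq:rec}
\Phi_{l-1}(x)=\frac1{m_l}\log\EE\exp\bigl(m_l\Phi_l(x+\sqrt{v_l}\,g)\bigr),\qquad \Psi_d(v,m)=\frac2D\Phi_0(0).
\end{align}

\begin{theorem}[Parisi formula on an orbit]\label{th:orbit}
Let $G\in\CC^{d\times M}$ be standard complex Gaussian, $M/d\to\alpha>7+4\sqrt3$, and $X=d\,(GG\htp)^{-1}$. For each $d$, let $\Sc$ be an orbit of a compact group of unitary matrices containing $-I_d$, with $\lVert z\rVert^2=D\bar q$ on $\Sc$ for a fixed $\bar q>0$. Suppose that $\Psi_d(v,m)$ has a limit $\Psi(v,m)$ for all positive $v$ and all positive increasing $m$. Then $\frac1D\min_{z\in\Sc}z\htp Xz$ converges in probability to the right-hand side of \eqref{eq:P}.
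\end{theorem}

\begin{remark}
The threshold $7+4\sqrt3$ enters only in Step~1 of the proof of Theorem~\ref{th:orbit}. Above it, the density of $X$ is strongly log-concave on a convex set of probability tending to one. We do not know whether the formula holds for smaller $\alpha$.
\end{remark}

\subsection{Closed-form bounds}
Every profile gives a lower bound on $P$ and hence an outer bound on $\Mc$. The simplest profiles lead to the next corollary.

\begin{cor}[Inner and outer bounds]\label{cor:bounds}
Under A1,
\begin{align*}
\bigl\{\mu:|\mu|^2\le\alpha-1\bigr\}\subset\Mc\subset\bigl\{\mu:\Wc_2(\mu,\mu_0)\le\sqrt\alpha\bigr\}.
\end{align*}
\end{cor}

\section{Numerical examples}
Take $c=1$ and $\alpha=16$, the ratios of an $8\times8$ link with $1024$ scatterers. At $\rho=1$, the untuned channel carries $0.58$ nats per antenna in the limit. By Corollary~\ref{cor:bounds} and Jensen's inequality, the limit of $I_N(1)$ lies between $\log16\approx2.77$ and $\log26\approx3.26$ nats. Since $\mu_0$ has mean $8/(3\pi)$, the largest power gain $\sigma^2$ of an asymptotically orthogonal channel, $\mu=\delta_\sigma$, lies between $15$ and $23.2$. Theorem~\ref{th:spec} characterizes the exact values. We have not solved \eqref{eq:P} numerically.

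\section{Conclusion}
We have determined the attainable singular value distributions and the optimized mutual information of a large uncorrelated double-scattering channel with gain-controlled scatterers, under A1 and A2. The results concern the global optimum and do not provide an efficient algorithm for finding it. Exact limits for $\alpha\le7+4\sqrt3$, for phase-only scatterers and for correlated antennas are not obtained here.

\section{Appendix}
The proof of Theorem~\ref{th:spec} uses Theorem~\ref{th:orbit}, which is proved independently below.

\begin{IEEEproof}[Proof of Theorem~\ref{th:spec}]
Let $\Gamma$ be $1$-Lipschitz, $f(H)=\Gamma(\mu_H)$, $\Gamma^*=\sup_{\Mc}\Gamma$ and $\nn H=\lVert H\rVert_F/\sqrt N$. By Mirsky's inequality,
\begin{align*}
|f(H)-f(H')|\le\lVert H-H'\rVert_*/N\le\nn{H-H'}.
\end{align*}
Put $d=Nn$. Let $G_1,\dots,G_M$ be independent standard complex Gaussian $N\times n$ matrices, let $G$ have columns $\vect G_j$, and set $G(\theta)=(Mn)^{-1/2}\sum_j\theta_jG_j$. We first treat $G(\theta)$ and then compare it with $H(\theta)$.

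\emph{Step 1: the limit of $\Psi_d$.}
Let $\mu\neq\delta_0$ be compactly supported. Choose matrices $A_N$ of bounded norm with $\mu_{A_N}\to\mu$ and $|\mu_{A_N}|=|\mu|$. Let $\Sc=\{\sqrt{2n}\vect(UA_NV):U,V\text{ unitary}\}$, so that $\bar q=|\mu|^2$. Put $\varphi_{l,N}(Y)=\Phi_l(\sqrt{2n}\vect Y)/D$.

Von Neumann's trace inequality gives $\varphi_{L,N}(Y)=\langle\mu_{A_N},\mu_Y\rangle$. The recursion \eqref{eq:rec} preserves unitary invariance and Lipschitz bounds in the nuclear norm. Hence each $\varphi_{l,N}$ is a function of $\mu_Y$ which is $\lVert A_N\rVert$-Lipschitz in $\Wc_1$. We claim that it converges, at laws with finite second moment, to the function $\varphi_l$ given by
\begin{align*}
\varphi_L(\nu)=\langle\mu,\nu\rangle,\qquad \varphi_{l-1}(\nu)=\sup_{\nu'}\Bigl\{\varphi_l(\nu')-\frac{K_{v_l}(\nu,\nu')}{2m_l}\Bigr\}.
\end{align*}
Assume this for $l$, and let $\mu_Y\to\nu$ in $\Wc_2$. With $Y'=W/\sqrt n$, a Gaussian shift and unitary invariance give
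\begin{align*}
e^{2dm_l\varphi_{l-1,N}(Y)}=\EE\exp\Bigl(d\Bigl[2m_l\varphi_{l,N}(\sqrt{v_l}\,Y')-\frac{|\mu_Y|^2}{v_l}+J_N\bigl(Y/\sqrt{v_l},Y'\bigr)\Bigr]\Bigr).
\end{align*}
The bracket is $O(1+|\mu_{Y'}|)$, and $\mathbb P(|\mu_{Y'}|>1+r)\le e^{-dr^2}$. We may thus restrict to $|\mu_{Y'}|\le r$ with $r$ large. This set of laws is compact, and its weak and $\Wc_1$ topologies agree. On it, the bracket converges uniformly to a continuous function. For the term $J_N$, this follows by truncating the singular values of $Y$, which changes the term uniformly little and makes it $\Wc_1$-Lipschitz in $\mu_{Y'}$. Varadhan's lemma now proves the claim. Therefore $\Psi_d$ converges to \eqref{eq:Psi}.

\emph{Step 2: bounded channel matrices.}
For $Z\in\CC^{N\times n}$ and $z=\sqrt{2n}\vect Z$, least squares gives
\begin{align*}
p(Z):=\min\bigl\{\lVert\theta\rVert/\sqrt M:G(\theta)=Z\bigr\}=(z\htp Xz/D)^{1/2}.
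\end{align*}
The extreme singular values of $G/\sqrt d$ tend to $\sqrt\alpha\pm1$ \cite{bai}. With probability tending to one, $p$ is therefore a norm satisfying
\begin{align}\label{eq:norm}
\nn Z/C_0\le p(Z)\le\nn Z,\qquad C_0=2+\sqrt\alpha .
\end{align}
On this event, the minimum of $p$ over all matrices with a given singular value law is $1$-Lipschitz in $\Wc_2$. By Step~1 and Theorem~\ref{th:orbit}, it converges in probability to $\sqrt P$, uniformly over laws supported in a fixed interval $[0,b]$. In particular $P(\mu)\ge|\mu|^2/C_0^2$, so $\Mc$ is compact. Since $p$ is homogeneous, a small violation of the constraint $p\le1$ is removed by shrinking $Z$. Hence, in probability,
\begin{align}\label{eq:bounded}
\max\{f(Z):\lVert Z\rVert\le b,\ p(Z)\le1\}\to\sup\{\Gamma(\mu):\mu([0,b])=1,\ P(\mu)\le1\}.
\end{align}
The right-hand side increases to $\Gamma^*$ as $b\to\infty$.

\emph{Step 3: large singular values do not help.}
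Fix $\delta\in(0,1/2)$, $k=\lceil\delta N\rceil$ and $b=C_0/\sqrt\delta$. For an orthogonal projection $\Pi$ on $\CC^N$, define
\begin{align*}
f_b(H)=\max_{\lVert Z\rVert\le b}\bigl\{f(Z)-C_0\nn{H-Z}\bigr\},\qquad T_\Pi=\max_{\lVert\theta\rVert^2\le M}f_b(\Pi G(\theta)).
\end{align*}
Work on the event \eqref{eq:norm} and let $p(H)\le1$. If $\Pi$ removes the $k$ leading left singular vectors of $H$, then $\lVert\Pi H\rVert\le b$ and $\lVert H-\Pi H\rVert_*/N\le C_0\sqrt{k/N}$. Thus
\begin{align*}
\max_{\lVert\theta\rVert^2\le M}f(G(\theta))\le\sup_{\Pi\text{ of corank }k}T_\Pi+C_0\sqrt{k/N}.
\end{align*}
For fixed $\Pi$, a maximizer in $T_\Pi$ can be chosen independent of the matrices $(I-\Pi)G_j$. This gives $\EE T_\Pi\le\EE T_I+C_0\sqrt{k/N}$. Moreover, $T_\Pi$ is $C_0/\sqrt d$-Lipschitz in $G$ and, on \eqref{eq:norm}, $C_0^2$-Lipschitz in $\Pi$ for the spectral norm. The projections of corank $k$ have a $\delta$-net with at most $(C/\delta)^{2kN}$ points. Gaussian concentration and a union bound show that, with probability tending to one,
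\begin{align*}
\sup_\Pi T_\Pi\le T_I+C\sqrt{\delta\log(1/\delta)}.
\end{align*}
Finally, let $p(H)\le1$, $\lVert Z\rVert\le b$ and $\eps=\nn{H-Z}$. Then $Z'=Z/(1+\eps)$ satisfies $p(Z')\le1$ and $\nn{Z-Z'}\le C_0\eps$. So $T_I$ is at most the left-hand side of \eqref{eq:bounded}. Letting $\delta\to0$, we find that $\max_{\lVert\theta\rVert^2\le M}f(G(\theta))\to\Gamma^*$ in probability. By Gaussian concentration, the mean converges too.

\emph{Step 4: the peak constraint.}
The law of $G$ is invariant under right multiplication by unitary matrices. We can thus choose a randomized maximizer $\theta$ with a unitarily invariant law, so that $\EE|\theta_j|^4\le2$. Setting the entries with $|\theta_j|>\tau_N$ to zero gives $\theta'\in\Theta_N$ with $\EE\lVert\theta-\theta'\rVert^2\le2M/\tau_N^2$. Since $\nn{G(\theta-\theta')}\le\lVert G\rVert\lVert\theta-\theta'\rVert/\sqrt{Md}$,
\begin{align}\label{eq:gauss}
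\EE\max_{\theta\in\Theta_N}f(G(\theta))\to\Gamma^* .
\end{align}

\emph{Step 5: comparison with $H(\theta)$.}
Let $b_j\htp$ be the rows of $W_2$ and $y_j=\vect(b_jb_j\htp-I_n)$. Then $\EE y_jy_j\htp=I$, and $\lVert y_j\rVert^2\le5n^2$ except with exponentially small probability. After truncation at this level, the matrix Chernoff inequality \cite{tropp} bounds the probability of $\lVert\sum_jy_jy_j\htp\rVert\ge t$ by $n^2(eM/t)^{t/(5n^2)}$ for $t\ge eM$. Hence, outside an event of probability $O(N^{-10})$,
\begin{align}\label{eq:good}
\lVert W_2\rVert\le2\sqrt M,\qquad\Bigl\lVert\sum_ju_j(b_jb_j\htp-I_n)\Bigr\rVert_F\le CN\sqrt{\log N}\,\lVert u\rVert\quad\text{for all }u\in\CC^M.
\end{align}
Fix such a $W_2$. Then $H(\cdot)$ is a centered Gaussian process. The covariance of $\re\tr A\htp H(\theta)$ and $\re\tr B\htp H(\theta')$ differs from the one for $G(\cdot)$ by
\begin{align}\label{eq:covdiff}
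\frac1{2n}\re\tr\bigl(A\htp B\,E_{\theta\theta'}\bigr),\qquad E_{\theta\theta'}=\frac1M\sum_j\theta_j\bar\theta_j'(b_jb_j\htp-I_n).
\end{align}
By \eqref{eq:good} and A2, $\lVert E_{\theta\theta'}\rVert_*/n\le\eta_N:=C\tau_N\sqrt{\log N/N}\to0$, uniformly on $\Theta_N$.

Round the real and imaginary parts of the $\theta_j$ towards zero to multiples of $\eps$. This maps $\Theta_N$ to a subset $\Theta'$ with at most $e^{C_\eps M}$ points. By convexity, it changes $f(H(\theta))$ by at most $\eps\max\nn{H(u)}$, the maximum being over $u\in\{\pm1\pm\mathrm i\}^M$. Each $\nn{H(u)}$ has bounded mean and is $C/N$-Lipschitz in $W_1$. The expected rounding error is therefore at most $C\eps$, and the same holds for $G(\cdot)$.

Let $V=W/\sqrt n$ and $f_\eps(H)=\EE f(H+\eps V)$. Then $|f_\eps-f|\le\eps$, and the gradients of $f$ and $f_\eps$ have spectral norm at most $1/N$. For $\gamma>0$, apply Gaussian interpolation between $H(\cdot)$ and $G(\cdot)$ to
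\begin{align*}
\frac1{\gamma N^2}\log\sum_{\theta\in\Theta'}\exp\bigl(\gamma N^2f_\eps(H(\theta))\bigr).
\end{align*}
The derivative of its mean has two kinds of terms. Those containing two gradients are at most $\gamma\eta_N$, by \eqref{eq:covdiff}. The others contract the Hessian of $f_\eps$ with \eqref{eq:covdiff} for $\theta=\theta'$. By integration by parts in $V$, such a contraction equals $\eps^{-1}\EE\re\tr\bigl(\nabla f(H+\eps V)\htp VE_{\theta\theta}\bigr)$, which is at most $C\eta_N/\eps$ in modulus. Consequently,
\begin{align*}
\Bigl|\EE\bigl[\max_{\Theta_N}f(H(\theta))\,\big|\,W_2\bigr]-\EE\max_{\Theta_N}f(G(\theta))\Bigr|\le C\eps+\frac{C_\eps'}\gamma+C\eta_N\Bigl(\gamma+\frac1\eps\Bigr).
\end{align*}
Let $N\to\infty$, then $\gamma\to\infty$, then $\eps\to0$. By \eqref{eq:gauss}, the conditional mean tends to $\Gamma^*$, uniformly on \eqref{eq:good}.

On \eqref{eq:good}, the maximum is $C\tau_N/N$-Lipschitz in $W_1$. Gaussian concentration and the Borel--Cantelli lemma give almost sure convergence. The maximum has second moment $O(N^2)$, so the complement of \eqref{eq:good} does not affect convergence in mean. For the Hausdorff statement, take $\Gamma=\Wc_1(\cdot,\Mc)$, and $\Gamma=-\Wc_1(\cdot,\mu)$ for $\mu$ in finite nets of $\Mc$.
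\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:mi}]
The function $\sigma\mapsto\log(1+p\sigma^2/\rho)$ is $\sqrt{p/\rho}$-Lipschitz. With $p=1$, Theorem~\ref{th:spec} gives $(i)$.

For $(ii)$, the optimal $Q$ is diagonal in the basis of right singular vectors. The inner maximum is thus the supremum of $\int_0^1\log(1+p(u)\mu_H^{-1}(u)^2/\rho)\,du$ over $p\ge0$ with $\int p\le n/N$. Replacing $n/N$ by $1/c$ changes it by $o(1)$, uniformly in $H$. Imposing $p\le b$ lowers it by at most $\int\log^+(p/b)\le1/(cb)$ and makes it $\Wc_1$-Lipschitz. Apply Theorem~\ref{th:spec} and let $b\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:orbit}]
\emph{Step 1: a log-concave ensemble.}
Since $\alpha>7+4\sqrt3$, we can fix $x_*$ with
\begin{align*}
(\sqrt\alpha-1)^{-2}<x_*<2/(\alpha+1).
\end{align*}
By \cite{bai} and Gaussian concentration, $X\preceq x_*I$ except with probability exponentially small in $d$. We condition on this convex event, so that $\lVert X\rVert\le1$. The density of $X$ is proportional to $\exp(-d\tr u(X))$, where
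\begin{align*}
u(x)=(1+M/d)\log x+1/x,\qquad u''(x)=\frac{2-(1+M/d)x}{x^3}.
\end{align*}
For large $d$, we have $u''\ge c_0>0$ on $(0,x_*]$. Hence $d\tr u(X)$ is $c_0d$-strongly convex in the Frobenius norm. The Brascamp--Lieb inequality \cite{bl} states that $\Var\phi\le\EE\langle\nabla\phi,B^{-1}\nabla\phi\rangle$ under a density $e^{-U}$ on a convex set with $\nabla^2U\succeq B\succ0$. It shows that $\min_{\Sc}z\htp Xz/D$ has variance $O(1/d)$. It remains to find the limit of its mean.

\emph{Step 2: an interpolating model.}
Fix $\beta\ge2$ and a grid $0=m_0<m_1<\dots<m_L=\beta$. Put $\Delta_j=m_{j+1}-m_j$ and $\Delta=\max_j\Delta_j$. Sums over $j$ are restricted to $0\le j\le L-1$. Let $\Qc$ be the set of sequences $0=q_0\le\dots\le q_L=\bar q$. After empty intervals are dropped, each $q\in\Qc$ defines a profile, with function $\chi_q$. Put
\begin{align}\label{eq:lambda}
\lambda_l(q)=\beta q_L-\sum_{j\ge l}\Delta_jq_j\in[0,\beta q_L],\qquad 1\le l\le L.
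\end{align}
Summation by parts and the concavity of $\chi_q$ give
\begin{align}\label{eq:min}
\chi_q(t)=\min_l\{\lambda_l(q)-m_lt\},\quad\text{attained at }l\text{ when }t\in[q_{l-1},q_l].
\end{align}

Let $dz$ be the invariant probability measure on $\Sc$. For $s\in[0,1]$ and $v\in[0,\infty)^L$, run the recursion \eqref{eq:rec}, with $X$ fixed, from the new terminal function
\begin{align*}
\Phi_L(x)=\frac1\beta\log\int_{\Sc}e^{\beta\mathcal E(z,x)}dz,\qquad\mathcal E(z,x)=\langle z,x\rangle-\frac s2z\htp Xz .
\end{align*}
Set $F(s,v)=\frac2D\EE\Phi_0(0)$. Every $\Phi_l$ is jointly convex in $(X,x)$, because $\mathcal E$ is linear in these variables and the recursion preserves convexity.

Now let all $v_l>0$. Take independent standard Gaussian vectors $g_1,\dots,g_L\in\mathbb R^D$ and put $x_l=\sum_{i\le l}\sqrt{v_i}g_i$. In Steps 2--5, $\EE$ refers to the law of $(X,g_1,\dots,g_L,z)$ whose density with respect to the product law is
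\begin{align}\label{eq:tilt}
e^{\beta(\mathcal E(z,x_L)-\Phi_L(x_L))}\prod_{l=1}^Le^{m_l(\Phi_l(x_l)-\Phi_{l-1}(x_{l-1}))}=\exp\Bigl(\beta\mathcal E(z,x_L)-\sum_j\Delta_j\Phi_j(x_j)\Bigr).
\end{align}
The factors on the left are normalized transition densities, so $X$ keeps its law. For $l<L$, let $\EE_l$ denote expectation given $\mathcal F_l=\sigma(X,g_1,\dots,g_l)$. Differentiating \eqref{eq:rec} shows that a derivative of $\Phi_l$ is the $\EE_l$-expectation of the corresponding derivative of $\mathcal E$. In particular,
\begin{align*}
\hat z_l:=\EE_lz=\nabla\Phi_l(x_l).
\end{align*}
Put $\hat z_L=z$. The symmetry $(g,z)\mapsto(-g,-z)$ gives $\hat z_0=0$. Define
\begin{align*}
q_l=\EE\lVert\hat z_l\rVert^2/D,\qquad\hat A_l=\hat z_l\htp X\hat z_l/D,\qquad A_l=\EE\hat A_l,\qquad\omega_l=\frac{z\htp Xg_l}{D\sqrt{v_l}}.
\end{align*}
As $(\hat z_l)$ is a martingale, $q=q(s,v)\in\Qc$ and $0=A_0\le\dots\le A_L\le\bar q$. We define $\lambda_l(A)$ and $\chi_A$ from the sequence $A$ in the same way as for $q$.

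The gradient in $g_l$ of the logarithm of \eqref{eq:tilt} is $\sqrt{v_l}S_l$, where $S_l=\beta z-\sum_{j\ge l}\Delta_j\hat z_j$. Gaussian integration by parts thus reads
\begin{align}\label{eq:ibp}
\EE_{l-1}[g_l\,\phi]=\EE_{l-1}\bigl[\nabla_{g_l}\phi+\sqrt{v_l}\,S_l\,\phi\bigr].
\end{align}
Note that $\EE_lS_l=m_l\hat z_l$ for $l<L$, and $S_L=m_L\hat z_L$. From \eqref{eq:ibp} we obtain $\EE[\lVert g_l\rVert^2\,|\,X]=O(D)$ and
\begin{align}
\EE_{l-1}\re\omega_l&=\EE_{l-1}\Bigl[\beta\hat A_L-\sum_{j\ge l}\Delta_j\hat A_j\Bigr],\qquad\EE\re\omega_l=\lambda_l(A),\label{eq:omega}\\
\partial_{v_l}F&=\frac{\EE\langle z,g_l\rangle}{D\sqrt{v_l}}=\lambda_l(q),\qquad\partial_sF=-A_L.\label{eq:der}
\end{align}
In Steps 3--6, $C$ depends only on $\alpha,\bar q,\beta$. The symbols $O(\cdot)$ and $o(1)$ refer to $d\to\infty$ with the grid fixed. They are uniform in $s$ and in $v$ in compact subsets of $(0,\infty)^L$.

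\emph{Step 3: concentration.}
Given $z$, the density \eqref{eq:tilt} is log-concave in $(X,g_1,\dots,g_L)$. By Step~1 and the Brascamp--Lieb inequality,
\begin{align*}
\Var(\phi\,|\,z)\le\EE\bigl[(c_0d)^{-1}\lVert\nabla_X\phi\rVert_F^2+\lVert\nabla_g\phi\rVert^2\,\big|\,z\bigr].
\end{align*}
For $U$ in the group, the map $(X,g,z)\mapsto(UXU\htp,Ug,Uz)$ preserves the joint law and leaves $\omega_l$ and $\hat A_L$ unchanged. The group is transitive on $\Sc$, so the conditional laws of these variables do not depend on $z$. Their variances therefore equal their conditional variances, and
\begin{align}\label{eq:var}
\EE|\omega_l-\EE\omega_l|^2=O(1/D),\qquad\Var\hat A_L=O(1/D).
\end{align}

\emph{Step 4: overlaps.}
For $j<L$, draw $z_j$ from the law of $z$ given $\mathcal F_j$, conditionally independently of all other variables. Put $\xi_j=z\htp Xz_j/D$. We claim that
\begin{align}\label{eq:overlap}
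\EE|\xi_j-A_j|^2\le C(q_{j+1}-q_j)+o(1).
\end{align}
Write $l=j+1$ and $\delta_l=\EE_{l-1}\lVert\hat z_l-\hat z_{l-1}\rVert^2$, so that $\EE\delta_l=D(q_l-q_{l-1})$. Condition on $\mathcal F_{l-1}$ and fix a unit vector $e\in\mathbb R^D$. Let $\sigma^2=\Var\langle e,z\rangle$ and
\begin{align*}
\eta=\Cov(\langle e,S_l\rangle,\langle e,z\rangle)=\beta\sigma^2-\sum_{i=l}^{L-1}\Delta_i\Var\langle e,\hat z_i\rangle\in[m_l\sigma^2,\beta\sigma^2].
\end{align*}
Two applications of \eqref{eq:ibp} give
\begin{align}\label{eq:two}
\Cov(\langle e,g_l\rangle,\langle e,\hat z_l\rangle)=\Cov(\langle e,g_l\rangle,\langle e,z\rangle)=\sqrt{v_l}\,\eta,\qquad\Var\langle e,g_l\rangle=1+v_lm_l\eta .
\end{align}
By the Cauchy--Schwarz inequality, $v_l\eta^2\le(1+v_lm_l\eta)\delta_l$. Hence $\eta\le m_l\delta_l+\sqrt{\delta_l/v_l}$ and
\begin{align*}
\sigma^2\le\delta_l+O(\sqrt D)\quad\text{for every }e.
\end{align*}
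Since $D(\xi_j-\hat A_j)=(z-\hat z_j)\htp Xz_j+\hat z_j\htp X(z_j-\hat z_j)$, it follows that $\EE|\xi_j-\hat A_j|^2\le C(q_l-q_{l-1})+o(1)$.

It remains to compare $\hat A_j$ with its mean. For $l<L$, \eqref{eq:omega} gives $\Delta_l\EE_{l-1}\hat A_l=\EE_{l-1}\re(\omega_{l+1}-\omega_l)$. By \eqref{eq:var}, $\EE_{l-1}\hat A_l$ thus has variance $o(1)$ for every $l\le L$. Also $0\le\EE_{l-1}\hat A_l-\hat A_{l-1}\le\delta_l/D$. Therefore $\EE|\hat A_j-A_j|\le2(q_l-q_{l-1})+o(1)$. As $0\le\hat A_j\le\bar q$, this proves \eqref{eq:overlap}.

\emph{Step 5: the derivative in $s$.}
Let $R_s(y)=(a^2+4sy)^{-1/2}$, so that $\int_0^1R_s\,ds=R$. Put $h_s(q)=-\int_0^{\bar q}R_s(\chi_q(t))\,dt$. We show that
\begin{align}\label{eq:HJ}
\bigl|\partial_sF(s,v)-h_s(q(s,v))\bigr|\le C\sqrt\Delta+o(1).
\end{align}
Drop the conditioning of Step~1 for a moment and let $y=g_l/(D\sqrt{v_l})$. Since $GG\htp X=dI$, we have
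\begin{align*}
d\,z\htp y=\sum_{i,k}\bar z_{(i)}G_{ik}(G\htp Xy)_k,\qquad\frac{\partial X}{\partial\bar G_{ik}}=-\frac1dXGe_ke_i^{\sf T}X,
\end{align*}
where $z_{(i)}$ are the coordinates of $z$ and $e_i$ are the standard basis vectors. Integrate by parts in $G_{ik}$, differentiating both $(G\htp Xy)_k$ and the density \eqref{eq:tilt}. With $\omega_{jl}=z_j\htp Xy$, the real part of the result is
\begin{align}\label{eq:SD}
\lambda_l(q)=\Bigl(\frac Md-1\Bigr)\lambda_l(A)+s\re\EE\Bigl[\beta\hat A_L\omega_l-\sum_j\Delta_j\xi_j\omega_{jl}\Bigr].
\end{align}
Each $d/X_{ii}$ has a Gamma law with parameter $M-d+1$, so all fixed moments of $\lVert X\rVert$ are at most polynomial in $d$. This justifies the integration by parts. It also shows that restoring the conditioning changes \eqref{eq:SD} by $o(1)$.

If $j\ge l$, then $\omega_{jl}$ has the law of $\omega_l$. Its real part has mean $\lambda_l(A)$, and $\EE|\omega_{jl}|^2\le C+o(1)$ by \eqref{eq:ibp} and \eqref{eq:var}. If $j<l$, then $z_j$ and $g_l$ are independent given $\mathcal F_{l-1}$, and $\EE_{l-1}g_l=\sqrt{v_l}m_l\hat z_{l-1}$. In this case $\EE\re\omega_{jl}=m_lA_j$, and \eqref{eq:two} again gives $\EE|\omega_{jl}|^2\le C+o(1)$.

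By \eqref{eq:var} and \eqref{eq:overlap}, we may replace $\hat A_L$ by $A_L$ and $\xi_j$ by $A_j$ in \eqref{eq:SD}. The error is at most $C\sum_j\Delta_j\sqrt{q_{j+1}-q_j}+o(1)\le C\sqrt\Delta+o(1)$. Hence
\begin{align}\label{eq:closed}
|\lambda_l(q)-\tilde\lambda_l|\le C\sqrt\Delta+o(1),\qquad\tilde\lambda_l:=a\lambda_l(A)+s\Bigl(\lambda_l(A)^2-m_l\sum_{j<l}\Delta_jA_j^2\Bigr).
\end{align}

To solve for $A_L$, write $\kappa=\chi_A$, a function on $[0,A_L]$. Put $t(u)=\int_0^u(a+2s\kappa)$ and $\tilde q_l=t(A_l)$. Comparing slopes gives $\chi_{\tilde q}(t(u))=a\kappa(u)+s\kappa(u)^2$. Hence $t'(u)=1/R_s(\chi_{\tilde q}(t(u)))$ and
\begin{align*}
A_L=\int_0^{\tilde q_L}R_s(\chi_{\tilde q}(t))\,dt .
\end{align*}
At $u=A_{l-1}$ we have $\lambda_l(A)=\kappa(u)+m_lu$ and, by integration by parts,
\begin{align*}
t(u)=au+s\Bigl(2u\kappa(u)+m_lu^2-\sum_{j<l}\Delta_jA_j^2\Bigr).
\end{align*}
It follows that $\lambda_l(\tilde q)=\chi_{\tilde q}(t(u))+m_lt(u)=\tilde\lambda_l$. By \eqref{eq:min} and \eqref{eq:closed}, the functions $\chi_q$ and $\chi_{\tilde q}$ differ by at most $C\sqrt\Delta+o(1)$ on their common domain. The case $l=L$ gives the same bound for $|\tilde q_L-\bar q|$. Since $R_s$ is bounded and Lipschitz, \eqref{eq:HJ} follows from \eqref{eq:der}.

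\emph{Step 6: integration.}
For $q\in\Qc$, let $w_s(q)\in[0,\infty)^L$ have entries $\int_{q_{l-1}}^{q_l}|R_s'(\chi_q)|\,dt$. Let $h(q)$ and $w(q)$ be the integrals of $h_s(q)$ and $w_s(q)$ over $s\in[0,1]$. Thus $w(q)$ is the vector \eqref{eq:v}. The function $-R_s$ is concave and nondecreasing. By \eqref{eq:min}, $\chi_{q'}-\chi_q\le\lambda_l(q')-\lambda_l(q)$ on $[q_{l-1},q_l]$. Consequently,
\begin{align}\label{eq:tangent}
h_s(q')\le h_s(q)+w_s(q)\cdot(\lambda(q')-\lambda(q))\qquad(q,q'\in\Qc).
\end{align}
Define $\mathcal P_d(q)=F(0,w(q))+h(q)-w(q)\cdot\lambda(q)$. We prove that
\begin{align}\label{eq:finite}
\limsup_{d\to\infty}\Bigl|F(1,0)-\min_{q\in\Qc}\mathcal P_d(q)\Bigr|\le C\sqrt\Delta .
\end{align}
Fix $\eps>0$ and let $\mathbf 1=(1,\dots,1)$. By \eqref{eq:der}, shifting $v$ by $\eps\mathbf 1$ changes $F$ by at most $CL\eps$. Write $\mathsf e$ for errors bounded by $C\sqrt\Delta+CL\eps+o(1)$.

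For the upper bound, fix $q\in\Qc$. Put $v(s)=\eps\mathbf1+\int_s^1w_r(q)\,dr$ and $q^s=q(s,v(s))$. By \eqref{eq:der}, \eqref{eq:HJ} and \eqref{eq:tangent},
\begin{align*}
\frac d{ds}F(s,v(s))\le h_s(q^s)-w_s(q)\cdot\lambda(q^s)+\mathsf e\le h_s(q)-w_s(q)\cdot\lambda(q)+\mathsf e .
\end{align*}
Thus $F(1,0)\le\mathcal P_d(q)+\mathsf e$.

For the lower bound, choose a solution of
\begin{align*}
v(s)=\eps\mathbf1+\int_s^1w_r(q^r)\,dr,\qquad q^r=q(r,v(r)).
\end{align*}
It exists by Peano's theorem, as the integrand is continuous, bounded and nonnegative. It stays in a compact subset of $(0,\infty)^L$ that does not depend on $d$, so \eqref{eq:HJ} holds along it. For every $q\in\Qc$, \eqref{eq:tangent} gives
\begin{align*}
\frac d{ds}F(s,v(s))\ge h_s(q^s)-w_s(q^s)\cdot\lambda(q^s)-\mathsf e\ge h_s(q)-w_s(q^s)\cdot\lambda(q)-\mathsf e .
\end{align*}
With $\bar v=v(0)-\eps\mathbf1$, we obtain
\begin{align}\label{eq:lower}
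F(1,0)\ge F(0,\bar v)+h(q)-\bar v\cdot\lambda(q)-\mathsf e .
\end{align}
Choose $q$ to maximize the right-hand side. For $q'\in\Qc$ and $q(t)=q+t(q'-q)$, the integrated form of \eqref{eq:tangent} gives $h(q(t))-h(q)\ge t\,w(q(t))\cdot(\lambda(q')-\lambda(q))$, because $\lambda$ is affine. Letting $t\downarrow0$ and using maximality,
\begin{align*}
(w(q)-\bar v)\cdot(\lambda(q')-\lambda(q))\le0\qquad\text{for all }q'\in\Qc .
\end{align*}
By \eqref{eq:der}, every gradient of $F(0,\cdot)$ has the form $\lambda(q')$. Integrating along the segment from $\bar v$ to $w(q)$, and using continuity at the boundary of the orthant, we get
\begin{align*}
F(0,w(q))-F(0,\bar v)\le(w(q)-\bar v)\cdot\lambda(q).
\end{align*}
Hence \eqref{eq:lower} implies $F(1,0)\ge\mathcal P_d(q)-\mathsf e$. Letting $d\to\infty$ and then $\eps\to0$ proves \eqref{eq:finite}.

\emph{Step 7: the limit $\beta\to\infty$.}
In this step, constants depend only on $\alpha$ and $\bar q$. The orbit is covered by $(3\beta^2)^D$ balls of radius $\beta^{-2}\sqrt{D\bar q}$ centered on it. All such balls have the same measure, which is therefore at least $(3\beta^2)^{-D}$. Restricting the integral to a ball around an optimizer gives
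\begin{align*}
F(1,0)=-\frac1D\EE\min_{\Sc}z\htp Xz+O\Bigl(\frac{\log\beta}\beta\Bigr).
\end{align*}
For $s=0$, the same argument gives
\begin{align*}
0\le\max_{\Sc}\langle z,x\rangle-\Phi_L(x)\le\beta^{-2}\sqrt{D\bar q}\,\lVert x\rVert+D\log(3\beta^2)/\beta .
\end{align*}
Interpolate linearly between these two terminal functions. The derivative of $\Phi_0(0)$ is the mean of their difference under the corresponding tilted law of $(g_1,\dots,g_L)$. All $\Phi_l$ are $\sqrt{D\bar q}$-Lipschitz, so integration by parts under that law gives
\begin{align*}
\EE\lVert x_L\rVert^2\le\Bigl(\sum_lv_l\Bigr)\bigl(D+2\beta\sqrt{D\bar q}\;\EE\lVert x_L\rVert\bigr).
\end{align*}
For $v=w(q)$ we have $\sum_lv_l\le\bar q/a^3$, and so $\EE\lVert x_L\rVert=O(\beta\sqrt D)$. Hence $F(0,w(q))=\Psi_d(w(q),m)+O(\log\beta/\beta)$, uniformly in $q$ and in the grid.

Next, $\lambda_l(q)=\chi_q(t)-t\chi_q'(t)$ on $(q_{l-1},q_l)$, and $R(0)=1/a$. One integration by parts gives
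\begin{align*}
h(q)-w(q)\cdot\lambda(q)=-\frac{\bar q}a-\int_0^{\bar q}\chi_q\,|R'(\chi_q)|\,dt .
\end{align*}
For a fixed grid, the functions $\mathcal P_d$ are equicontinuous on $\Qc$ by \eqref{eq:der}. We may therefore replace $F(0,\cdot)$ by $\Psi$ in \eqref{eq:finite}, at a cost of $O(\log\beta/\beta)$. Every $q\in\Qc$ is a profile. Conversely, every profile occurs in grids with arbitrarily large $\beta$ and arbitrarily small $\Delta$, by inserting empty intervals. Letting $\Delta\to0$ and then $\beta\to\infty$ completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:bounds}]
For a fixed $z\in\Sc$, $\EE z\htp Xz/D=\bar q\,d/(M-d)$. Hence $P(\mu)\le|\mu|^2/a$, which gives the first inclusion.

For the second, let $r=\langle\mu,\mu_0\rangle$. The functions in \eqref{eq:rec} are $\sqrt{D\bar q}$-Lipschitz. Gaussian concentration gives $\Phi_{l-1}(x)\le\EE\Phi_l(x+\sqrt{v_l}g)+m_lv_lD\bar q/2$. Therefore
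\begin{align*}
\Psi(v,m)\le2r\Bigl(\sum_lv_l\Bigr)^{1/2}+\bar q\sum_lm_lv_l,\qquad\sum_lm_lv_l=\frac1a-R(\chi(0)).
\end{align*}
Take profiles with $L=2$, $m_1\to0$ and $m_2\to\infty$, such that $\chi$ tends to a constant $y$ on $[0,\bar q)$. Then
\begin{align*}
P(\mu)\ge\bar q\bigl(R(y)+y|R'(y)|\bigr)-2r\sqrt{\bar q\,|R'(y)|}.
\end{align*}
Let $T>0$ solve $\bar q=aT+2r\sqrt T$, and put $\kappa=r/\sqrt T$ and $y=\kappa(a+\kappa)$. Then $R(y)=(a+\kappa)^{-1}$ and $|R'(y)|=(a+\kappa)^{-2}(a+2\kappa)^{-1}$, so the right-hand side equals $T$. Thus $P(\mu)\le1$ implies $\bar q\le a+2r$. Since $|\mu_0|=1$, this means $\Wc_2(\mu,\mu_0)^2=\bar q-2r+1\le\alpha$. This condition is preserved under $\Wc_1$-limits.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{gesbert} D. Gesbert, H. B\"olcskei, D. A. Gore, and A. J. Paulraj, ``Outdoor MIMO wireless channels: Models and performance prediction,'' \emph{IEEE Trans. Commun.}, vol.~50, 2002.
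\bibitem{muller} R. R. M\"uller, ``A random matrix model of communication via antenna arrays,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{hcd} J. Hoydis, R. Couillet, and M. Debbah, ``Asymptotic analysis of double-scattering channels,'' arXiv:1105.1943.
\bibitem{hcd2} J. Hoydis, R. Couillet, and M. Debbah, ``Iterative deterministic equivalents for the performance analysis of communication systems,'' arXiv:1112.4167.
\bibitem{zhangsong} X. Zhang and S. Song, ``Asymptotic mutual information analysis for double-scattering MIMO channels: A new approach by Gaussian tools,'' arXiv:2207.12709.
\bibitem{zheng} Z. Zheng, S. Wang, Z. Fei, Z. Sun, and J. Yuan, ``On the mutual information of multi-RIS assisted MIMO: From operator-valued free probability aspect,'' arXiv:2301.12144.
\bibitem{xu} K. Xu, J. Guo, J. Zhang, S. Jin, and S. Ma, ``Achievable rate analysis and optimization of double-RIS assisted spatially correlated MIMO with statistical CSI,'' arXiv:2403.07274.
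\bibitem{zhangzhang} S. Zhang and R. Zhang, ``Capacity characterization for intelligent reflecting surface aided MIMO communication,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~38, 2020.
\bibitem{santamaria} I. Santamaria, M. Soleymani, J. Gutierrez, and E. Jorswieck, ``Optimal symmetric low-rank BD-RIS configuration maximizing the determinant of a MIMO link,'' arXiv:2604.09335.
\bibitem{vidal} J. Vidal Alegr\'ia and F. Rusek, ``Channel orthogonalization with reconfigurable surfaces,'' in \emph{IEEE Globecom Workshops}, 2022.
\bibitem{fotock} R. K. Fotock, A. Zappone, and M. Di Renzo, ``Energy efficiency optimization in RIS-aided wireless networks: Active versus nearly-passive RIS with global reflection constraints,'' \emph{IEEE Trans. Commun.}, vol.~72, 2024.
\bibitem{parisi} G. Parisi, ``A sequence of approximated solutions to the S-K model for spin glasses,'' \emph{J. Phys. A}, vol.~13, 1980.
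\bibitem{guerra} F. Guerra, ``Broken replica symmetry bounds in the mean field spin glass model,'' \emph{Commun. Math. Phys.}, vol.~233, 2003.
\bibitem{talagrand} M. Talagrand, ``The Parisi formula,'' \emph{Ann. of Math.}, vol.~163, 2006.
\bibitem{panchenko} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.
\bibitem{chenmourrat} H.-B. Chen and J.-C. Mourrat, ``On the free energy of vector spin glasses with non-convex interactions,'' arXiv:2311.08980.
\bibitem{mourrat} J.-C. Mourrat, ``Nonconvex interactions in mean-field spin glass models,'' \emph{Probab. Math. Phys.}, vol.~2, 2021.
\bibitem{barbier} J. Barbier and N. Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Relat. Fields}, vol.~174, 2019.
\bibitem{eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Relat. Fields}, vol.~176, 2020.
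\bibitem{mpr} E. Marinari, G. Parisi, and F. Ritort, ``Replica field theory for deterministic models II: A non-random spin glass with glassy behaviour,'' \emph{J. Phys. A}, vol.~27, 1994.
\bibitem{hiaipetz} F. Hiai and D. Petz, \emph{The Semicircle Law, Free Random Variables and Entropy}. AMS, 2000.
\bibitem{guionnet} A. Guionnet and J. Huang, ``Asymptotics of rectangular spherical integrals,'' \emph{J. Funct. Anal.}, vol.~285, 2023.
\bibitem{bai} Z. D. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010, ch.~5.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{bl} H. J. Brascamp and E. H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, 1976.
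\end{thebibliography}
\end{document}
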